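\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{With a Shared Global State, Mean-Field Control over the Best\\ Fixed Policy Class Has Regret $\exp(-\Theta(\sqrt{\log N}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-Field Control (MFC) is commonly applied to cooperative Multi-Agent Reinforcement Learning (MARL) by maximizing the mean-field value over a prescribed policy class and running the maximizer with $N$ agents. Mondal, Aggarwal and Ukkusuri showed that this loses only $\mathcal{O}(1/\sqrt N)$ relative to the best member of a class with a small Lipschitz constant, whatever the size of a shared global state space $\G$. We determine what can be guaranteed relative to the true $N$-agent optimum. First, the worst-case cost of using only $L$-Lipschitz policies is zero if $|\G|=1$ and of order $L^{-\theta}$ otherwise, where $\theta=\min\{1,\frac12+\frac{\log(1/\gamma)}{2\log|\G|}\}$ and $\gamma$ is the discount factor. This cost does not depend on the sizes of the local state and action spaces. Second, for $|\G|\ge2$, the smallest worst-case regret over \emph{all} classes of Markov policies is of order $\exp\big(-\sqrt{\frac{\theta}{2}\log(1/\gamma)\log N}\big)$. One shared bit therefore turns the rate $1/\sqrt N$ into a rate slower than every power of $N$. Both results are tight up to constant factors, with explicit logarithmic corrections when $\gamma|\G|=1$. Finally, we show that regret $N^{-\alpha+o(1)}$, $0<\alpha\le1/2$, requires and is achieved by a window of $(\alpha+o(1))\log N/\log(1/\gamma)$ past global states.
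\end{abstract}

\section{Introduction}

Vehicle fleets, wireless devices and groups of firms must coordinate while reacting to conditions that they observe together, such as demand, interference or a price. Cooperative multi-agent reinforcement learning (MARL) models such tasks, but its joint state space grows exponentially with the number $N$ of agents. Mean-field control (MFC) avoids this growth by passing to an infinite population. Typically, one fixes a class of policies, maximizes the infinite-population value over that class from the given initial state, and hands the maximizer to the $N$ agents.

\citet{mondal2023} analyzed this procedure for agents that share a global state. They proved that the finite and infinite population values differ by $\mathcal O(1/\sqrt N)$ uniformly over the class, with a bound that does not involve the number of global states. This suggests that a global state comes at no cost. However, their policies must be $L$-Lipschitz in the state distribution of the population, their condition on the discount factor $\gamma$ forces $L<1/\gamma$, and the resulting policy is compared only with other members of the class.

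Without a global state the restriction is harmless. The infinite population then follows a deterministic path, so a policy that knows the time has nothing to learn from the state distribution. With a global state the path is random. Two histories can lead to nearly equal distributions that call for very different actions, and a Lipschitz policy must treat them alike.

Can the guarantee be upgraded to one against the true optimum, by letting $L$ grow with $N$ or by choosing a better class? In this paper we find the best guarantee of this kind, up to a constant factor. It is slower than every power of $N$, and it depends on the number of global states.

\subsection{Our Contribution}

We use the model of \citet{mondal2023}, with local state space $\X$, action space $\U$ and global state space $\G$. Theorem \ref{thm1} shows that for $|\G|\ge2$ the worst-case cost of the Lipschitz restriction is of order $L^{-\theta}$, with a logarithmic factor when $\gamma|\G|=1$. The exponent $\theta$ equals $1$ if $\gamma|\G|\le1$ and decreases towards $1/2$ as $|\G|$ grows. The constants do not depend on $|\X|$ or $|\U|$.

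Our main result, Theorem \ref{thm2}, gives the smallest worst-case regret over all policy classes. The class may depend on $N$ and may contain discontinuous policies. We show that every class either is too rigid to contain a near-optimal policy, or contains a mean-field optimal policy that amplifies the sampling noise of a finite population. A suitably tuned Lipschitz class balances the two effects optimally. The lower bounds use only two local states, two actions and a global state that the agents cannot influence.

Theorem \ref{thm3} adds two facts about Lipschitz classes. There are models in which \emph{every} maximizer has the slow rate, and there is a single model in which no choice of $L$ guarantees a polynomial rate. Theorem \ref{thm4} determines how many past global states a policy must see for a polynomial rate to return.

\subsection{Related Works}

\textbf{MFC over Lipschitz Classes:} Approximation bounds of order $1/\sqrt N$ for cooperative MARL appear in \citep{gu2021}. \citet{mondal2023} allow a global state and \citet{cui2024} allow a major agent. Both of the latter works compare policies within an equi-Lipschitz class. In the absence of a global state, \citet{mondal2022} showed that policies which ignore the empirical distribution are near-optimal. Our statements for $|\G|=1$ are essentially that observation and are included for contrast.

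\textbf{Convergence of Optimal Values:} For models with common noise, \citet{bauerle2023} proves convergence of the optimal values and \citet{motte2023} prove polynomial rates; see \citep{munoz2026} for continuous time. \citet{motte2023} also obtain polynomial regret for policies that nearly attain the Bellman maximum at \emph{every} distribution, and \citet{motte2022} treat controls that see the whole history of the common noise. Our lower bounds do not apply to those methods. They concern optimization from a given initial state over a prescribed class, which is the objective of policy search. Lemmas \ref{lem_bellman} and \ref{lem_approx}(a) adapt the Bellman comparison of \citet{motte2023}.

\textbf{Lower Bounds:} \citet{yardim2024} show that expansive population dynamics amplify sampling noise, and deduce a lower bound of order $N^{-\log_2(1/\gamma)}$ for stationary mean-field games. We borrow this mechanism. In our construction the environment is in the stable regime, and the expansion has to be extracted from an arbitrary given policy. The related H\"older regularity of the values of Lipschitz policies, which underlies Lemma \ref{lem_approx}(b), is studied by \citet{maran2023}.

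\textbf{Near-Optimality of Lipschitz Policies:} \citet{pradhan2024} prove by a density argument that Lipschitz policies are near-optimal for controlled diffusions. We know of no earlier rate for the cost of the Lipschitz restriction in MFC, nor of a lower bound that covers all policy classes. Our upper bound on this cost uses the ball-growing technique from graph partitioning \citep{garg1996,leighton1999}.

\section{MARL with Shared Global State}

The sets $\X,\U,\G$ are finite, with $|\X|,|\U|\ge2$, and $\Delta(\cdot)$ denotes the probability simplex. At time $t$, agent $i\in\{1,\dots,N\}$ has state $x_t^i$ and takes action $u_t^i$. The global state is $g_t^N$, and the empirical distributions of states and actions are $\bmu_t^N$ and $\bnu_t^N$. Given the past, the next states are drawn independently according to
\[
x_{t+1}^i\sim P(x_t^i,u_t^i,\bmu_t^N,g_t^N,\bnu_t^N),\qquad g_{t+1}^N\sim P_G(\bmu_t^N,g_t^N,\bnu_t^N).
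\]
A \emph{policy} is any function $\pi:\X\times\Delta(\X)\times\G\to\Delta(\U)$. Under a sequence $\bpi=\{\pi_t\}_{t\ge0}$, the agents independently draw $u_t^i\sim\pi_t(x_t^i,\bmu_t^N,g_t^N)$ and obtain the value
\[
V_N(\bpi)\triangleq\E\left[\sum_{t=0}^\infty\frac{\gamma^t}{N}\sum_{i=1}^N r(x_t^i,u_t^i,\bmu_t^N,g_t^N,\bnu_t^N)\right],\qquad\gamma\in(0,1).
\]
A \emph{model} $\M$ consists of $r,P,P_G$ and the initial states. We write $V_N^*$ for the supremum of the value over all non-anticipating choices of joint actions. Our lower bounds use only ordinary policy sequences as comparators, so they also hold if $V_N^*$ is the supremum over those.

\section{Mean-Field Control (MFC) Framework}

For a distribution $\bmu$, a global state $g$ and a policy $\pi$, let $\bnu=\nu^{\MF}(\bmu,g,\pi)\triangleq\sum_x\bmu(x)\pi(x,\bmu,g)$, and define
\begin{align*}
P^{\MF}(\bmu,g,\pi)&\triangleq\sum_{x,u}\bmu(x)\,\pi(x,\bmu,g)(u)\,P(x,u,\bmu,g,\bnu),\qquad P_G^{\MF}(\bmu,g,\pi)\triangleq P_G(\bmu,g,\bnu),\\
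r^{\MF}(\bmu,g,\pi)&\triangleq\sum_{x,u}\bmu(x)\,\pi(x,\bmu,g)(u)\,r(x,u,\bmu,g,\bnu).
\end{align*}
The infinite population starts from the same $(\bmu_0,g_0)$ as the finite one and evolves by $\bmu_{t+1}=P^{\MF}(\bmu_t,g_t,\pi_t)$ and $g_{t+1}\sim P_G^{\MF}(\bmu_t,g_t,\pi_t)$. Its value is $V_\infty(\bpi)\triangleq\sum_t\gamma^t\E[r^{\MF}(\bmu_t,g_t,\pi_t)]$. The supremum over all policy sequences is $V_\infty^*$.

A \emph{class} $\Pi$ is any nonempty set of policies, and $\Pi^\infty\triangleq\Pi\times\Pi\times\cdots$. The regret of solving MFC over $\Pi$ is
\[
\Reg_N(\Pi,\M)\triangleq\lim_{\epsilon\downarrow0}\ \sup\Big\{V_N^*-V_N(\bpi):\ \bpi\in\Pi^\infty,\ V_\infty(\bpi)\ge\sup_{\Pi^\infty}V_\infty-\epsilon\Big\}.
\]
This is the best guarantee that holds for all arbitrarily accurate solutions of the MFC problem. We write $\Pi_L$ for the class of all policies that satisfy
\begin{equation}\label{eq_lip}
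|\pi(x,\bmu,g)-\pi(x,\bmu',g)|_1\le L|\bmu-\bmu'|_1\quad\text{for all }x,g,\bmu,\bmu'.
\end{equation}

\section{Limits of the Approximation}

We fix constants $M_R,L_R,L_P>0$ and $L_G\ge0$, and make two assumptions throughout.

\begin{assumption}\label{ass1}
The reward satisfies $|r|\le M_R$. For fixed $x,u,g$, the functions $r$, $P$ and $P_G$ are Lipschitz in $(\bmu,\bnu)$ with constants $L_R$, $L_P$ and $L_G$. Here the arguments carry the metric $|\bmu-\bmu'|_1+|\bnu-\bnu'|_1$ and probability vectors carry the $\ell_1$ norm.
\end{assumption}

This is Assumption 1 of \citet{mondal2023}. Suprema over $\M$ range over all models that satisfy it.

\begin{assumption}\label{ass2}
$\gamma(1+2L_P)<1$.
\end{assumption}

Put $S(L)\triangleq1+2L_P+L(1+L_P)$ and $e_N\triangleq(\sqrt{|\X|}+\sqrt{|\U|})/\sqrt N$. Theorem 1 of \citet{mondal2023} states that $|V_N-V_\infty|=\mathcal O(e_N)$ on $\Pi_L^\infty$ whenever $\gamma S(L)<1$. Assumption \ref{ass2} is the weakest case, $L=0$, of their condition. We need it only for the upper bounds.

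Let $K\triangleq|\G|$. The letters $c,C,L_0,N_0$ denote positive constants that depend only on $\gamma,M_R,L_R,L_P,L_G$ and $K$, and $\asymp$ denotes equality up to such constants. The values of $c$ and $C$ may change from line to line. For $K\ge2$, let $\chi=1$ if $\gamma K=1$ and $\chi=0$ otherwise, and define
\begin{gather*}
\theta\triangleq\min\left\{1,\ \frac12+\frac{\log(1/\gamma)}{2\log K}\right\},\qquad
\Psi(L)\triangleq\frac{(1+\log L)^\chi}{L^\theta},\\
\rho_N\triangleq(\log N)^{\chi/4}\exp\left(-\sqrt{\tfrac\theta2\log(1/\gamma)\log N}\right).
\end{gather*}
Our first result, proved in Appendix \ref{app_thm1}, gives the cost of restriction (\ref{eq_lip}).

\begin{theorem}\label{thm1}
If $K=1$, then $\sup_{\Pi_0^\infty}V_\infty=V_\infty^*$ in every model. If $K\ge2$, then for all $L\ge1$,
\[
c\,\Psi(L)\le\sup_\M\Big[V_\infty^*-\sup_{\bpi\in\Pi_L^\infty}V_\infty(\bpi)\Big]\le C\,\Psi(L).
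\]
\end{theorem}

The condition $\gamma S(L)<1$ keeps $L$ bounded, so under it the best admissible policy can be suboptimal by a constant. One must therefore enlarge the class as $N$ grows. The next theorem, proved in Appendix \ref{app_thm2}, determines how much any enlargement can achieve.

\begin{theorem}\label{thm2}
Let $R_N\triangleq\inf_\Pi\sup_\M\Reg_N(\Pi,\M)$, where the infimum is over all classes. If $K=1$, then $R_N\le Ce_N$. If $K\ge2$, $N\ge N_0$ and $|\X|+|\U|\le\exp(\sqrt{\log N})$, then
\[
c\,\rho_N\le R_N\le C\,\rho_N.
\]
The upper bound is attained by $\Pi_{L_N}$, where $\log L_N\triangleq\lambda_N+\frac\chi2\log\lambda_N$ and $\lambda_N\triangleq\sqrt{\log(1/\gamma)\log N/(2\theta)}$.
\end{theorem}

The lower bound holds, with the same proof, if one optimizes only over stationary sequences, as the policy gradient method of \citet{mondal2023} does. The proof also shows that a constant bias accompanies every uniform approximation bound of polynomial order.

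\begin{corollary}\label{cor}
Let $K\ge2$ and $\alpha>0$. There are $c_\alpha,N_\alpha>0$ with the following property. If $N\ge N_\alpha$ and a class $\Pi$ satisfies $\sup_{\Pi^\infty}|V_N-V_\infty|\le N^{-\alpha}$ in every model, then $V_N^*-\sup_{\Pi^\infty}V_N\ge c_\alpha$ in some model.
\end{corollary}

Theorem \ref{thm2} takes the worst maximizer and lets the model depend on the class. For Lipschitz classes, either feature can be removed. The proof is in Appendix \ref{app_thm3}.

\begin{theorem}\label{thm3}
(a) Let $K\ge2$, $N\ge N_0$ and $L\ge0$. There is a model in which every maximizer $\bpi$ of $V_\infty$ over $\Pi_L^\infty$ satisfies $V_N^*-V_N(\bpi)\ge c\rho_N$.

(b) There is a model $\M_0$ with $|\X|=|\U|=2$ and $K=4$, independent of $N$ and $L$, such that $\Reg_N(\Pi_L,\M_0)\ge\exp(-C\sqrt{\log N})$ for all $N\ge N_0$ and all $L\ge0$.
\end{theorem}

The maximizers in (a) exist because $\Pi_L$ is compact under uniform convergence and $V_\infty$ is continuous on $\Pi_L^\infty$ in the product topology.

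\section{Improvement with Memory}

A \emph{policy with memory $m$} receives the window $(g_{t-m},\dots,g_t)$ in place of $g_t$, where $g_s\triangleq g_0$ for $s<0$. Define $R_N^{(m)}$ like $R_N$, with the infimum over all classes of such policies. The following result is proved in Appendix \ref{app_thm4}.

\begin{theorem}\label{thm4}
If $K\ge2$, $N\ge N_0$ and $m\ge0$, then
\[
\gamma^m\exp\big(-C\sqrt{\log N}\big)\le R_N^{(m)}\le C(\gamma^m+e_N).
\]
The upper bound is attained by policies that ignore $\bmu$.
\end{theorem}

For fixed spaces and $0<\alpha\le1/2$, regret $N^{-\alpha+o(1)}$ thus requires, and is achieved by, $m=(\alpha+o(1))\log N/\log(1/\gamma)$. Observing the exact state distribution does not shorten this window to first order, although that distribution and $g_t$ together form the Markov state of the system.

\section{Proof Outline}

We sketch the proofs of Theorems \ref{thm1} and \ref{thm2}, ignoring constants and logarithms.

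\textbf{Step 1:} The distribution $\bmu_t$ is a function of the past global states, so it takes at most $n=K^t$ values. We group them into clusters of radius $k/L$ that are $1/L$ apart. This discards probability $1/k$, and nothing if $k=n$. An $L$-Lipschitz policy can act differently on each cluster, so it loses $\min\{K^t/L,L^{-1/2}\}$ at time $t$. The discounted sum of these losses is $\Psi(L)$.

\textbf{Step 2:} Call a policy flat if its average action changes by at most $1/4$ over a distance $1/L$. We let the global state place $n\le\sqrt L$ equally likely distributions on a line, $1/L$ apart. All agents should play $0$ on the left half and $1$ on the right half. A flat policy either never switches, which costs $n/L$, or splits the population at one of the points, which costs $1/n$. Flat policies therefore lose $\Psi(L)$.

\textbf{Step 3:} A policy that is not flat has slope of order $L$ on one side of some point. We build a model in which this point is a mean-field equilibrium and the policy is optimal. With $N$ agents, a fluctuation of size $1/\sqrt N$ is multiplied by $L$ at every step. It becomes a constant error in the actions after $T=\log\sqrt N/\log L$ steps, and the loss is $\gamma^T$. A coupling shows that no policy in $\Pi_L$ amplifies faster.

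\textbf{Step 4:} Every class therefore has worst-case regret at least $\min\{\Psi(L),\gamma^T\}$, while $\Pi_L$ has regret at most $\Psi(L)+\gamma^T$. At $L=L_N$ both terms are of order $\rho_N$.

\section{Conclusions}

We have determined, up to constant factors, the cost of Lipschitz policies and the best regret of MFC over a fixed policy class when agents share a global state. Both depend on the number of global states, and the regret decays more slowly than any power of $N$. A logarithmic window of past global states restores a polynomial rate. Our hard models use rewards that depend on the action distribution, so the exact rate without such dependence remains open. We have also not treated policies that use additional shared randomness.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{app_thm1}

We use two groups of one-step estimates from \citet[Lemmas 3--5 and 11--13]{mondal2023}. They need no condition on $\gamma$.

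\textbf{(F1)} For $\pi\in\Pi_L$ and fixed $g$, the maps $P^{\MF}$, $P_G^{\MF}$ and $r^{\MF}$ are Lipschitz in $\bmu$ with constants $S(L)$, $L_G(2+L)$ and $M_R+2L_R+L(M_R+L_R)$.

\textbf{(F2)} From any $N$-agent state at time $t$ and for any policy $\pi_t$, with the mean-field maps evaluated at $(\bmu_t^N,g_t^N,\pi_t)$,
\[
\E|\bnu_t^N-\nu^{\MF}|_1\le e_N,\qquad\E|\bmu_{t+1}^N-P^{\MF}|_1\le(2+L_P)e_N,\qquad\E|r_t^N-r^{\MF}|\le(M_R+L_R)e_N,
\]
where $r_t^N$ is the average reward of the agents.

For $K\ge2$ and $L\ge1$, put $t_*\triangleq\lfloor\log_K\sqrt L\rfloor$. Summing a geometric series gives
\begin{equation}\label{eq_psi}
\frac1L\sum_{t=0}^{t_*}(\gamma K)^t\asymp\Psi(L).
\end{equation}

\subsection{Continuity and Clustering Lemmas}

A \emph{decision rule} is a map $d:\X\to\Delta(\U)$, which we regard as a member of $\Pi_0$. Let $V^*(\bmu,g)$ be the optimal mean-field value from $(\bmu,g)$, and let
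\[
Q(\bmu,g,d)\triangleq r^{\MF}(\bmu,g,d)+\gamma\sum_{g'}P_G^{\MF}(\bmu,g,d)(g')\,V^*\big(P^{\MF}(\bmu,g,d),g'\big).
\]

\begin{lemma}\label{lem_bellman}
We have $V^*=\max_dQ$. There is $L_V\le C$ such that $V^*(\cdot,g)$ and $Q(\cdot,g,d)$ are $L_V$-Lipschitz for all $g,d$. Every policy sequence satisfies
\begin{equation}\label{eq_pd}
V_\infty^*-V_\infty(\bpi)=\sum_{t=0}^\infty\gamma^t\,\E\big[V^*(\bmu_t,g_t)-Q(\bmu_t,g_t,\pi_t(\cdot,\bmu_t,g_t))\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_cluster}
Consider a probability measure on at most $n$ points of a metric space. Let $\delta>0$ and $k\in\{1,\dots,n\}$. There are sets $A_1,A_2,\dots$ of these points, at mutual distances greater than $\delta$, such that each $A_i$ lies within $2k\delta$ of a point $z_i\in A_i$. The mass outside $\bigcup_iA_i$ is at most $\frac2k\log\frac{2n}k$, and it is zero if $k=n$.
\end{lemma}

\subsection{Lower Bound Lemmas}\label{app_flat}

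Name two local states and two actions $0$ and $1$, and let $\G=\{0,\dots,K-1\}$. In all hard models, the agents occupy only the states $0$ and $1$, and $P_G$ does not depend on $(\bmu,\bnu)$. Write $y=\bmu(1)$ and $v=\bnu(1)$, and let $y_t,v_t$ be their values in the $N$-agent system. The case $N=\infty$ means the mean-field system. Note that $|y-y'|\le\frac12|\bmu-\bmu'|_1$, and likewise for $v$. Hence a kernel on $\{0,1\}$ satisfies Assumption \ref{ass1} if its probability of moving to state $1$ is $L_P$-Lipschitz in $(y,v)$.

Rewards are specified by a \emph{target} $f:[0,1]\to[0,1]$:
\[
r=-\min\{M_R,L_R\}\,\ell(y,v),\qquad\ell(y,v)\triangleq\inf_{y'\in[0,1]}\big\{|y-y'|+|v-f(y')|\big\}.
\]
The loss $\ell$ is $1$-Lipschitz with values in $[0,1]$, so $r$ satisfies Assumption \ref{ass1}. We use two kinds of targets.
\begin{itemize}
\item If $f$ is constant, then $\ell=|v-f|$. Playing $1$ with probability $f$ shows that $V_N^*\ge-C/\sqrt N$.
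\item If $f$ takes values in $\{0,1\}$, then playing the action $f(y)$ shows that $V_N^*=0$. Also $\ell\ge\min\{v,1-v\}$.
\end{itemize}
Given the current states, $v_t$ has variance at most $1/(4N)$. For the second kind of target and $N\ge16$, this gives
\begin{equation}\label{eq_split}
\E[v_t\mid\text{states}]\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad\E[\ell(y_t,v_t)\mid\text{states}]\ge\tfrac18.
\end{equation}

Let $\bmu_y$ put mass $y$ on state $1$ and $1-y$ on state $0$. The \emph{response} of a policy $\pi$ is
\[
p(y)\triangleq\nu^{\MF}(\bmu_y,0,\pi)(1).
\]
It is the conditional mean of $v_t$ when $y_t=y$ and the global state is $0$. Let $\Y_N$ be the set of multiples of $1/N$ in $[\frac14,\frac34]$, and let $\Y_\infty=[\frac14,\frac34]$. We call $\pi$ \emph{$(N,L)$-flat} if
\[
|p(y)-p(y')|\le\tfrac14\quad\text{for all }y,y'\in\Y_N\text{ with }|y-y'|\le1/L.
\]
A policy in $\Pi_L$ has an $(L+1)$-Lipschitz response. It is therefore $(N,L')$-flat for all $L'\ge4(L+1)$.

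\begin{lemma}\label{lem_cross}
Let $16\le N\le\infty$, $n\ge2$ and $0<h\le1/(2L)$. Let the target be $\{0,1\}$-valued, equal to $0$ on $[z-nh,z)$ and to $1$ on $[z,z+nh]$. For $0\le j<n$, let $W_j$ consist of the points of $\Y_N$ within $h/8$ of $z+(j-\frac{n-1}2)h$. Suppose that $\pi_t$ is $(N,L)$-flat and that $\Prob(g_t^N=0,\ y_t\in W_j)\ge\beta>0$ for every $j$. Then
\[
\E\,\ell(y_t,v_t)\ge\frac{\beta}{128}\min\{1,n^2h\}.
\]
\end{lemma}

\begin{lemma}\label{lem_flat}
Let $K\ge2$, $L\ge L_0$ and $L^3\le N\le\infty$. There is a model with $V_N^*=0$ in which every sequence $\bpi$ of $(N,L)$-flat policies has $V_N(\bpi)\le-c\Psi(L)$.
\end{lemma}

Lemmas \ref{lem_bellman}--\ref{lem_flat} are proved in Appendices \ref{app_bellman}--\ref{app_flatproof}.

\subsection{Proof of the Theorem}

If $K=1$, the optimal trajectory is deterministic, and the decision rules used along it form an optimal member of $\Pi_0^\infty$. Let $K\ge2$. The lower bound is Lemma \ref{lem_flat} with $N=\infty$ and with $\max\{L_0,8L\}$ in place of $L$.

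For the upper bound we construct $\pi_0,\pi_1,\dots$ in turn. Once the earlier policies are fixed, $\bmu_t$ takes at most $n=K^t$ values. For each $g$ of positive probability, apply Lemma \ref{lem_cluster} to the law of $\bmu_t$ given $g_t=g$, with $\delta=4/L$ and $k=\min\{n,\lceil\sqrt L\rceil\}$. Let $d_i$ maximize $Q(z_i,g,\cdot)$, fix any rule $d_0$, and set
\[
\pi_t(\cdot,\bmu,g)\triangleq d_0+\sum_{i\ge1}\phi_i(\bmu)(d_i-d_0),\qquad\phi_i(\bmu)\triangleq\Big(1-\frac L2\operatorname{dist}(\bmu,A_i)\Big)_+.
\]
For the remaining $g$, use $d_0$. The clusters are more than $4/L$ apart, so at most one $\phi_i$ is positive at any point and $\pi_t$ is a policy. If $\phi_i(\bmu)>0$ and $\phi_j(\bmu')>0$ with $i\ne j$, the triangle inequality gives $\phi_i(\bmu)+\phi_j(\bmu')\le\frac L2|\bmu-\bmu'|_1$. Thus $\sum_i|\phi_i(\bmu)-\phi_i(\bmu')|\le\frac L2|\bmu-\bmu'|_1$ in all cases. Since $|d_i(x)-d_0(x)|_1\le2$, we get $\pi_t\in\Pi_L$.

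On $A_i$ the policy uses $d_i$, so the integrand in (\ref{eq_pd}) is at most $2L_V\cdot2k\delta=16L_Vk/L$. Elsewhere it is at most $2M_R/(1-\gamma)$. For $t\le t_*$ we have $k=n$, and the expectation is at most $CK^t/L$. For $t>t_*$ we have $k=\lceil\sqrt L\rceil$ and $n/k\le K^{t-t_*}$, and the expectation is at most $C(t-t_*)/\sqrt L$. Therefore
\[
V_\infty^*-V_\infty(\bpi)\le\frac CL\sum_{t=0}^{t_*}(\gamma K)^t+\frac{C\gamma^{t_*}}{\sqrt L}\le C\Psi(L),
\]
where the last step uses $\sqrt L<K^{t_*+1}$ and (\ref{eq_psi}).\qed

\section{Proof of Theorem \ref{thm2} and Corollary \ref{cor}}\label{app_thm2}

\subsection{Approximation Lemma}

\begin{lemma}\label{lem_approx}
(a) $V_N^*\le V_\infty^*+Ce_N$.

(b) Let $\bpi\in\Pi_L^\infty$. If $L=0$, then $|V_N(\bpi)-V_\infty(\bpi)|\le Ce_N$. If $\gamma S(L)\ge2$ and $e_N\le1$, then
\[
|V_N(\bpi)-V_\infty(\bpi)|\le C\gamma^{\log(1/e_N)/\log S(L)}.
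\]
The same bounds hold for policies with memory that satisfy (\ref{eq_lip}) for each window.
\end{lemma}

\subsection{Instability Lemmas}

Choose $L_0\ge32$ so large that $\Lambda\triangleq L_PL/32\ge\max\{3,\gamma^{-2}\}$ for all $L\ge L_0$. For such $L$, define
\[
T\triangleq\left\lceil\frac{\log\sqrt N}{\log\Lambda}\right\rceil,\qquad\Gamma_N(L)\triangleq\gamma^{\log\sqrt N/\log\Lambda}.
\]
Then $\gamma^T\ge\gamma\Gamma_N(L)$ and $\Gamma_N(L)\ge N^{-1/4}$. Let $Y(q)$ be a $\mathrm{Binomial}(N,q)$ variable divided by $N$. The likelihood ratio of $Y(z)$ with respect to $Y(q)$ has second moment $(1+\frac{(z-q)^2}{q(1-q)})^N$. By the Cauchy--Schwarz inequality, every function $\phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq_cs}
\E\,\phi(Y(q))\ge\exp\left(-\frac{N(z-q)^2}{q(1-q)}\right)\big[\E\,\phi(Y(z))\big]^2.
\end{equation}
The exponential factor is at least $\exp(-48)$ if $q\in[\frac14,\frac34]$ and $|z-q|\le3/\sqrt N$.

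\begin{lemma}\label{lem_amp}
Let $N\ge N_0$, $L\ge L_0$, $\frac14\le a<z\le\frac34$ and $z-a\le1/L$. Suppose that for $t_0\le t\le t_0+T$, given the past, $y_t$ has the law of $Y(q_t)$, where $q_t\ge a$ is determined by the past. Let $\xi_t$ be the deviation of $v_t$ from its conditional mean given the past and the current states. Suppose that
\begin{equation}\label{eq_amp}
q_{t+1}\ge\min\Big\{z,\ a+L_P\Big(\frac L8(y_t-a)-|\xi_t|\Big)\Big\}\quad\text{whenever }y_t\in[a,z]\text{ and }|\xi_t|\le\tfrac14.
\end{equation}
Then the first time $\tau\ge t_0$ with $q_\tau\ge z-3/\sqrt N$ satisfies $\Prob(\tau\le t_0+T)\ge c$.
\end{lemma}

\begin{lemma}\label{lem_steep}
Let $N\ge N_0$ and $L\ge L_0$, and let $\pi$ be any policy that is not $(N,L)$-flat. There is a model, with global state constantly $0$, in which $\bpi=(\pi,\pi,\dots)$ satisfies
\[
V_\infty(\bpi)=V_\infty^*=0,\qquad V_N(\bpi)\le-c\,\Gamma_N(L),\qquad V_N^*-V_N(\bpi)\ge c\,\Gamma_N(L).
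\]
\end{lemma}

Lemmas \ref{lem_approx}--\ref{lem_steep} are proved in Appendices \ref{app_approx}--\ref{app_steep}.

\subsection{Proof of the Theorem}

If $\bpi$ is $\epsilon$-optimal for MFC over $\Pi$, then Lemma \ref{lem_approx}(a) gives
\begin{equation}\label{eq_decomp}
V_N^*-V_N(\bpi)\le Ce_N+\Big[V_\infty^*-\sup_{\Pi^\infty}V_\infty\Big]+|V_\infty(\bpi)-V_N(\bpi)|+\epsilon.
\end{equation}
For $K=1$, take $\Pi=\Pi_0$ and apply Theorem \ref{thm1} and Lemma \ref{lem_approx}(b).

Let $K\ge2$. We have $\rho_N\asymp\lambda_N^{\chi/2}\exp(-\theta\lambda_N)$, and $\theta=1$ when $\chi=1$. Hence $\Psi(L_N)\asymp\rho_N$. Moreover,
\[
\log(1/\gamma)\,\frac{\log\sqrt N+\mathcal O(\sqrt{\log N})}{\log L_N+\mathcal O(1)}
=\frac{\theta\lambda_N^2+\mathcal O(\lambda_N)}{\lambda_N+\frac\chi2\log\lambda_N+\mathcal O(1)}
=\theta\lambda_N-\frac\chi2\log\lambda_N+\mathcal O(1).
\]
The bound on $|\X|+|\U|$ gives $\log(1/e_N)=\log\sqrt N+\mathcal O(\sqrt{\log N})$. It follows that
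\begin{equation}\label{eq_balance}
\Psi(L_N)\asymp\Gamma_N(L_N)\asymp\Gamma_N(L_N/8)\asymp\rho_N,\qquad\gamma^{\log(1/e_N)/\log S(L_N)}\asymp\rho_N.
\end{equation}
Only the last relation uses the bound on $|\X|+|\U|$. The upper bound now follows from (\ref{eq_decomp}) with $\Pi=\Pi_{L_N}$, Theorem \ref{thm1} and Lemma \ref{lem_approx}(b), since $e_N\le\rho_N$ for large $N$.

For the lower bound, take $N_0$ so large that $L_0\le L_N/8$ and $L_N^3\le N$. Let $\Pi$ be any class. If all its members are $(N,L_N)$-flat, then Lemma \ref{lem_flat} gives a model in which every sequence in $\Pi^\infty$ has regret at least $c\Psi(L_N)$. Otherwise, Lemma \ref{lem_steep} gives a model in which some maximizer in $\Pi^\infty$ has regret at least $c\Gamma_N(L_N)$. Both bounds are of order $\rho_N$ by (\ref{eq_balance}).\qed

\subsection{Proof of the Corollary}

Fix $L\ge L_0$ with $\log(1/\gamma)/\log\Lambda\le\alpha$, so that $\Gamma_N(L)\ge N^{-\alpha/2}$. For large $N$, Lemma \ref{lem_steep} and the hypothesis force every member of $\Pi$ to be $(N,L)$-flat. Lemma \ref{lem_flat} then gives the claim with $c_\alpha=c\Psi(L)$.\qed

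\section{Proof of Theorem \ref{thm3}}\label{app_thm3}

\subsection{Part (a)}

If $L\le L_N/8$, then all members of $\Pi_L$ are $(N,L_N)$-flat and Lemma \ref{lem_flat} applies. Let $L>L_N/8$. We choose $z$ and $\beta\in(0,1)$ below so that $a\triangleq z-\frac1{2L}$ and $b\triangleq z+\frac1{2L}$ lie in $(0,1)$.

All agents start in state $0$, and $g_0=0$. The later global states are independent, equal to $1$ with probability $\beta$ and to $0$ otherwise. The target is the indicator of $y\ge z$. Each agent moves to state $1$ with probability
\[
b\quad\text{if }g=1,\qquad\qquad a+\min\Big\{L_Pv,\ L_P(1-v),\ \frac1{2L}\Big\}\quad\text{otherwise}.
\]
The policy that plays $1$ with probability $\min\{1,L(y-a)_+\}$ and $0$ otherwise lies in $\Pi_L$ and has mean-field value $0$. Hence every maximizer has zero mean-field loss almost surely. By induction, its mean-field state at time $t\ge1$ is $b$ if $g_{t-1}=1$ and $a$ otherwise.

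For $t\ge2$, both of these states occur together with $g_t=0$ with positive probability. For $x\in\{0,1\}$, the $L$-Lipschitz function $y\mapsto\pi_t(x,\bmu_y,0)(1)$ must therefore equal $0$ at $a$ and $1$ at $b=a+1/L$. This forces it to be affine in between. So for every maximizer and every $t\ge2$, the response of $\pi_t$ is $L(y-a)$ on $[a,b]$. By (\ref{eq_split}), the expected loss is at least $1/8$ whenever $t\ge2$, $g_t^N=0$ and $y_t\in I\triangleq[z-\frac1{4L},z+\frac1{4L}]$.

\textbf{Case $L\le\sqrt N/4$.} Take $z=1/2$ and $\beta=1/N$. Condition on the global state being $0$ up to time $T+2$, which has probability at least $1/2$. If $t\ge2$, $y_t\in[a,z]$ and $|\xi_t|\le1/4$, then $v_t=L(y_t-a)+\xi_t\le3/4$. Hence $L_P(1-v_t)\ge1/(2L)$ and $q_{t+1}=\min\{z,a+L_Pv_t\}$, so (\ref{eq_amp}) holds with $t_0=2$. Chebyshev's inequality gives $\Prob(Y(z)\in I)\ge1-4L^2/N\ge3/4$. Since $z-3/\sqrt N\le q_\tau\le z$, Lemma \ref{lem_amp} and (\ref{eq_cs}) give $\Prob(\tau\le T+2,\ y_\tau\in I)\ge c$. The regret is at least $c\Gamma_N(L)\ge c\Gamma_N(L_N/8)\ge c\rho_N$.

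\textbf{Case $L>\sqrt N/4$.} Put $s=N/L$ and $k=\lceil s\rceil+\lfloor s^2/64\rfloor$, and take $z=k/N$ and $\beta=1/2$. Then $0<a<b\le1/2$ for large $N$. We claim that $\Prob(Y(z)\in I)=\Prob(|NY(z)-k|\le s/4)\ge c$. If $s\ge64$, the variance of $NY(z)$ is at most $k\le3s^2/64$, and Chebyshev's inequality gives the bound $1/4$. If $s<64$, then $k$ is the mode of an integer variable of variance at most $128$, so $\Prob(NY(z)=k)\ge c$.

Next, $N(b-z)^2/(b(1-b))\le s^2/(2k)\le32$, so (\ref{eq_cs}) gives $\Prob(Y(b)\in I)\ge c$. With probability $1/4$ we have $g_1^N=1$ and $g_2^N=0$, and then $y_2$ has the law of $Y(b)$. The regret is thus at least a positive constant.\qed

\subsection{Part (b)}

All agents start in state $0$, and $g_0=3$. The model $\M_0$ is as follows.
\begin{itemize}
\item If $g=3$, the reward is $0$, each agent moves to a uniform state, and the next global state is uniform on $\{0,1,2\}$.
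\item If $g\in\{0,1\}$, the target is the indicator of $y\ge1/2$. Each agent keeps its state with probability $1/2$ and otherwise moves to state $g$. The next global state is uniform on $\{0,1\}$.
\item If $g=2$, the target is $0$, each agent moves to state $1$ with probability $\frac12+\min\{L_Pv,\frac14\}$, and the global state stays at $2$.
\end{itemize}
Here $V_N^*=0$. Let $L'=\exp(\sqrt{\log N})$.

Suppose that $L\le L'$, so that all members of $\Pi_L$ are $(N,8L')$-flat. Let $t$ be minimal with $h\triangleq2^{-t}\le1/(16L')$. Given $g_1\ne2$, the mean-field state at time $t+1$ is uniform on the points $(j+\frac12)h$, $0\le j<2^t$. Given the global states, $y_{t+1}$ has this state as its mean and has variance at most $\sum_{i\ge0}4^{-i}/(4N)=1/(3N)$. By Chebyshev's inequality, Lemma \ref{lem_cross} applies at time $t+1$ with $n=2$, $z=1/2$ and $\beta=h/6$. Every sequence therefore has regret at least $c\gamma^th^2\ge\exp(-C\sqrt{\log N})$.

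Suppose that $L>L'$. Take any $\epsilon$-optimal sequence and redefine it at $g=2$ to play $1$ with probability $\min\{1,L'(y-\frac12)_+\}$. It remains in $\Pi_L^\infty$. It also remains $\epsilon$-optimal, because its mean-field loss on the branch $g_1=2$ is now zero. On that branch, Lemma \ref{lem_amp} applies with parameter $L'$, $t_0=1$, $a=\frac12$ and $z=\frac12+1/L'$. At time $\tau$, with probability at least $3/4$, we have $y_\tau\ge z-4/\sqrt N\ge\frac12+1/(2L')$. The expected loss is then at least $1/2$. So the regret is at least $c\Gamma_N(L')\ge\exp(-C\sqrt{\log N})$.\qed

\section{Proof of Theorem \ref{thm4}}\label{app_thm4}

For the upper bound, let $\Pi$ consist of all policies with memory $m$ that ignore $\bmu$. Along an optimal mean-field trajectory, the decision rule at time $t$ is a function of $g_0,\dots,g_t$. A sequence in $\Pi^\infty$ can reproduce these rules for $t\le m$. Hence $V_\infty^*-\sup_{\Pi^\infty}V_\infty\le2M_R\gamma^{m+1}/(1-\gamma)$. Now apply (\ref{eq_decomp}) and Lemma \ref{lem_approx}(b) with $L=0$.

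For the lower bound, let $L=\exp(\sqrt{\log N})$ and define responses and flatness using the all-zero window. Lemma \ref{lem_steep} holds unchanged, since its model produces only this window. Lemma \ref{lem_cross} holds with the event $g_t^N=0$ replaced by the event that the window is all zero. If the class contains a policy that is not $(N,L)$-flat, its worst-case regret is therefore at least $c\Gamma_N(L)\ge\exp(-C\sqrt{\log N})$.

Otherwise, let $h=1/(2L)$, $y_0=\lfloor N/2\rfloor/N$ and $g_0=1$. From $1$ the global state moves to $0$ or $1$ with equal probability, and from any other value it moves to $0$. The local state $1$ is absorbing. An agent in state $0$ moves to $1$ with probability $h/\max\{1-y,\frac14\}$ if $g=1$, and stays otherwise. This probability is $16h$-Lipschitz, which is admissible for large $N$. The target is the indicator of $y\ge z\triangleq y_0+3h/2$.

The global paths $(1,0,0,\dots)$ and $(1,1,0,\dots)$ have probabilities $1/2$ and $1/4$. On both, the window at time $m+2$ is all zero and no agent moves after time $2$. Applying Chebyshev's inequality to the at most two random steps shows that $y_{m+2}$ is within $h/8$ of $y_0+h$ and $y_0+2h$ respectively, with conditional probability at least $1/2$. Lemma \ref{lem_cross} with $n=2$ and $\beta=1/8$ shows that every sequence has regret at least $c\gamma^m/L$.\qed

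\section{Proof of Lemma \ref{lem_bellman}}\label{app_bellman}

Let $B=M_R/(1-\gamma)$. Suppose that a function $V$ is bounded by $B$ and $\lambda$-Lipschitz in $\bmu$. By (F1) with $L=0$, the function obtained by putting $V$ in place of $V^*$ in the definition of $Q$ is Lipschitz in $\bmu$ with constant
\[
M_R+2L_R+2\gamma L_GB+\gamma(1+2L_P)\lambda.
\]
So is its maximum over $d$, which is attained by continuity and compactness. Value iteration started from $0$ therefore preserves the Lipschitz constant
\[
L_V\triangleq\frac{M_R+2L_R+2\gamma L_GB}{1-\gamma(1+2L_P)}.
\]
It converges uniformly to $V^*$, the fixed point of the Bellman operator, which proves the first two claims. The $t$-th expectation in (\ref{eq_pd}) equals $\E[V^*(\bmu_t,g_t)-r^{\MF}(\bmu_t,g_t,\pi_t)-\gamma V^*(\bmu_{t+1},g_{t+1})]$, so the sum telescopes.\qed

\section{Proof of Lemma \ref{lem_cluster}}

Add mass $1/n$ to each point and call the resulting measure $\omega$. Its total mass is at most $2$. Repeat the following until no point remains. Pick a remaining point $z$, and let $B_j$ be the set of remaining points within $j\delta$ of $z$.

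If $B_j=B_{j+1}$ for some $j<2k$, select this $j$. This always happens when $k=n$. Otherwise $B_k$ has more than $k$ points, so $\omega(B_{2k})/\omega(B_k)\le2n/k$. We can then select $j\in\{k,\dots,2k-1\}$ with
\[
\frac{\omega(B_{j+1}\setminus B_j)}{\omega(B_{j+1})}\le\log\frac{\omega(B_{j+1})}{\omega(B_j)}\le\frac1k\log\frac{2n}k.
\]
In either case, declare $B_j$ a cluster with center $z$ and remove $B_{j+1}$. All remaining points are farther than $\delta$ from $B_j$. The removed sets are disjoint, so the discarded shells $B_{j+1}\setminus B_j$ have total mass at most $\frac2k\log\frac{2n}k$. They are empty when $k=n$.\qed

\section{Proof of Lemma \ref{lem_cross}}

Let $p$ be the response of $\pi_t$ and $W=\bigcup_jW_j$. Every $y\in W$ has $|y-z|\le nh/2$. So the set where the target differs from $f(y)$ is at distance at least $|y-z|$ from $y$. Consequently,
\[
\ell(y,v)\ge\min\{y-z,1-v\}\ge(y-z)(1-v)\ \text{ if }y>z,\qquad\ell(y,v)\ge(z-y)v\ \text{ if }y<z.
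\]

Suppose that $p\le1/2$ on $W$. At least $n/4$ indices satisfy $j\ge3(n-1)/4$. On the corresponding sets $W_j$ we have $y-z\ge(n-1)h/4-h/8\ge nh/16$. The expected loss is thus at least $\frac n4\cdot\beta\cdot\frac{nh}{16}\cdot\frac12=\beta n^2h/128$. If $p>1/2$ on $W$, the indices $j\le(n-1)/4$ give the same bound.

In the remaining case, since each $W_j$ is nonempty, there are points $y,y'$ in equal or adjacent sets with $p(y)\le1/2<p(y')$. Every point of the set $W_j$ containing $y$ is within $5h/4\le1/L$ of both $y$ and $y'$. Flatness gives $p\in[\frac14,\frac34]$ on this set, and (\ref{eq_split}) gives an expected loss of at least $\beta/8$.\qed

\section{Proof of Lemma \ref{lem_flat}}\label{app_flatproof}

Put $h=1/(2L)$, $w=L^{-1/4}$, $y_0=\lfloor N/2\rfloor/N$ (or $1/2$ if $N=\infty$) and $b_t=y_0+tw$. Note that $hK^{t_*}\le w^2/2$. Take $L_0$ so large that
\[
t_*\ge1,\qquad36w\le\min\{L_P,1\},\qquad(t_*+2)w\le\tfrac15,\qquad128(t_*+1)\le L.
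\]
The coarse position of $y$ will serve as a clock, and its fine position will record the global states.

\textbf{Dynamics.} Let $g_0=0$, and let the later global states be independent and uniform on $\G$. Let $\psi$ be the continuous function that equals $hK^{t-1}$ on $[b_t-w/4,b_t+w/4]$ for $1\le t\le t_*$, is affine between consecutive intervals, and is constant beyond the first and the last. Then $F(y,g)\triangleq w+g\psi(y)$ lies in $[0,2w]$ and is $w$-Lipschitz in $y$. An agent in state $1$ stays there. Any other agent moves to state $1$ with probability $F(y,g)/\max\{1-y,\frac14\}$, and to state $0$ otherwise. This probability is at most $8w$ and is $36w$-Lipschitz, so Assumption \ref{ass1} holds. Actions do not affect the dynamics.

While $y_t\le3/4$, the conditional mean of $y_{t+1}$ is $y_t+F(y_t,g_t)$. Given the global states, the mean-field path is therefore
\[
\bar y_{t+1}=b_{t+1}+h\sum_{s=1}^tK^{s-1}g_s,\qquad0\le t\le t_*,
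\]
and the sum is uniform on $\{0,\dots,K^t-1\}$.

For finite $N$, condition on the global states. The deviations of $y_1,y_2,\dots$ from their one-step conditional means are martingale differences of variance at most $1/(4N)$. By Kolmogorov's inequality, their first $t_*+1$ partial sums all lie in $[-h/8,h/8]$ with probability at least $1-64(t_*+1)L^2/N\ge1/2$. For $t\le t_*$, the function $F(\cdot,g_t)$ is constant within $h/8$ of $\bar y_t$, because $w^2/2+h/8\le w/4$. On this event, induction gives $|y_t-\bar y_t|\le h/8$ for all $t\le t_*+1$.

\textbf{Reward.} For $1\le t\le t_*$, let $z_t=b_{t+1}+h(K^t-1)/2$. Let the target be the indicator of $\bigcup_t[z_t,z_t+w/2]$, so that $V_N^*=0$. Consecutive points $z_t$ are at least $w$ apart, and $hK^t<w/2$. Lemma \ref{lem_cross} therefore applies at time $t+1$ with $n=K^t$, $z=z_t$ and $\beta=1/(2nK)$. Since $n^2h\le1$, the expected loss at that time is at least $cK^t/L$. All rewards are nonpositive, so by (\ref{eq_psi}),
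\[
V_N(\bpi)\le-\frac cL\sum_{t=1}^{t_*}\gamma^{t+1}K^t\le-c\,\Psi(L).
\]
This proves the lemma.\qed

\section{Proof of Lemma \ref{lem_approx}}\label{app_approx}

(a) Consider any $N$-agent strategy and condition on all states and actions up to time $t$. Let $d_t(x)$ be the empirical action distribution of the agents in state $x$, chosen arbitrarily if there are none. Evaluate the mean-field maps at $(\bmu_t^N,g_t^N,d_t)$. Then $\bnu_t^N=\nu^{\MF}$, $r_t^N=r^{\MF}$, and $g_{t+1}^N$ has law $P_G^{\MF}$. Also, $\bmu_{t+1}^N$ has mean $P^{\MF}$, and its coordinates have total variance at most $1/N$. Its expected $\ell_1$ deviation is thus at most $\sqrt{|\X|/N}\le e_N$. By Lemma \ref{lem_bellman},
\[
\E\big[r_t^N+\gamma V^*(\bmu_{t+1}^N,g_{t+1}^N)\big]\le Q(\bmu_t^N,g_t^N,d_t)+L_Ve_N\le V^*(\bmu_t^N,g_t^N)+L_Ve_N.
\]
Take expectations, multiply by $\gamma^t$ and sum.

(b) Write $S=S(L)$. All constants in (F1) are at most $CS$, and $S/(S-1)\le C$. Run the two systems together. At each step, draw $(g_{t+1}^N,g_{t+1})$ from a maximal coupling, independently of the local transitions. Let $E_t$ be the event that the global states agree up to time $t$, and let $D_t=\E[|\bmu_t^N-\bmu_t|_1\mathbf 1_{E_t}]$. On $E_t$ the two systems also have the same window, so the argument covers policies with memory.

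By (F1) and (F2), $D_{t+1}\le SD_t+Ce_N$. Since $D_0=0$, we get $D_t\le Ce_NS^{t-1}$. The same estimates and Assumption \ref{ass1} give $\Prob(E_t\setminus E_{t+1})\le L_Ge_N+CSD_t$, and hence $\Prob(E_t^c)\le Ce_NS^t$. The expected rewards at time $t$ therefore differ by at most
\[
Ce_N+CSD_t+2M_R\Prob(E_t^c)\le Ce_NS^t.
\]
They also differ by at most $2M_R$. Thus $|V_N(\bpi)-V_\infty(\bpi)|\le C\sum_t\gamma^t\min\{1,e_NS^t\}$. For $L=0$, the sum is at most $Ce_N$ by Assumption \ref{ass2}. For $\gamma S\ge2$, split it at $t_1=\log(1/e_N)/\log S$. The two parts are at most $2\gamma^{t_1}$ and $\gamma^{t_1}/(1-\gamma)$.\qed

\section{Proof of Lemma \ref{lem_amp}}

Take $t_0=0$ and write $\sigma=1/\sqrt N$ and $s_t=q_t-a$. The conditional variances of $y_t$ and $\xi_t$ are at most $\sigma^2/4$. For $t<\tau$ we have $a\le q_t<z-3\sigma$.

Suppose that $\tau>0$. By the Berry--Esseen theorem, applied uniformly in $q_0\in[\frac14,\frac34]$, and by Chebyshev's inequality, the event $\{\sigma\le y_0-q_0\le3\sigma,\ |\xi_0|\le\sigma\}$ has probability at least $c$ for large $N$. On this event, (\ref{eq_amp}) gives $s_1\ge\min\{z-a,\Lambda\sigma\}$.

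Now let $1\le t<\tau$ and suppose that $s_t\ge\Lambda^t\sigma$. Call step $t$ successful if
\[
y_t\ge a+s_t/2,\qquad|\xi_t|\le s_t,\qquad y_t\le z.
\]
Since $s_t\le1/L\le1/4$ and $L/16-1\ge L/32$, success and (\ref{eq_amp}) imply $s_{t+1}\ge\min\{z-a,\Lambda s_t\}$.

By Chebyshev's inequality and $\Lambda\ge3$, the first two conditions fail with probabilities at most $9^{-t}$ and $9^{-t}/4$. If $z-q_t\ge s_t$, the third fails with probability at most $9^{-t}/4$. If $z-q_t<s_t$, it fails with probability at most $1/36$, and success gives $q_{t+1}\ge z$. The latter situation therefore arises at most once up to the first failure or time $\tau$. The probability that some step before $\tau$ fails is at most
\[
\frac32\sum_{t\ge1}9^{-t}+\frac1{36}<\frac14.
\]
If no step fails and $\tau>T$, then $s_T\ge\Lambda^T\sigma\ge1$, which is impossible.\qed

\section{Proof of Lemma \ref{lem_steep}}\label{app_steep}

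Let $p$ be the response of $\pi$. There are $z_0,z\in\Y_N$ with $|z-z_0|\le1/L$ and $p(z)-p(z_0)>1/4$. Exchanging the names of the local states $0$ and $1$ if necessary, we may assume that $z_0<z$. As in Riesz's rising sun lemma, let $a$ minimize $p(y)-Ly/8$ over the finite set $\Y_N\cap[z_0,z]$. Then $p(a)\le p(z_0)+1/8$, so $a<z$ and
\begin{equation}\label{eq_sun}
p(z)-p(a)>\frac18,\qquad p(y)-p(a)\ge\frac L8(y-a)\quad\text{for all }y\in\Y_N\cap[a,z].
\end{equation}
Since $p$ may be discontinuous, we distinguish two cases.

\textbf{Case $\E|p(Y(z))-p(z)|\ge1/16$.} Start from $y_0=z$, let every agent move to state $1$ with probability $z$, and take the constant target $p(z)$. The mean-field system stays at $z$ with zero loss. With $N$ agents, Jensen's inequality shows that the expected loss at time $1$ is at least $1/16$. Hence $V_N(\bpi)\le-c$.

\textbf{Case $\E|p(Y(z))-p(z)|<1/16$.} By (\ref{eq_sun}), the function $\phi=|p-p(a)|$ satisfies $\E\,\phi(Y(z))\ge1/16$. Start from $y_0=a$, take the constant target $p(a)$, and let every agent move to state $1$ with probability
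\[
\min\big\{z,\ a+L_P(v-p(a))_+\big\}.
\]
The mean-field system stays at $a$ with zero loss. With $N$ agents, $v_t=p(y_t)+\xi_t$, so (\ref{eq_sun}) implies (\ref{eq_amp}) with $t_0=1$. The time $\tau$ of Lemma \ref{lem_amp} is known before $y_\tau$ is drawn, and $z-3/\sqrt N\le q_\tau\le z$. By Jensen's inequality and (\ref{eq_cs}), the conditional expected loss at time $\tau$ is at least
\[
\E\,\phi(Y(q_\tau))\ge\frac{\exp(-48)}{256}.
\]
All rewards are nonpositive, so Lemma \ref{lem_amp} gives $V_N(\bpi)\le-c\gamma^{T+1}$.

In both cases $V_\infty(\bpi)=V_\infty^*=0$ and $V_N(\bpi)\le-c\Gamma_N(L)$. Finally, $V_N^*\ge-C/\sqrt N$ and $\Gamma_N(L)\ge N^{-1/4}$, which gives the regret bound for $N\ge N_0$.\qed

\end{document}
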